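\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\tx}{\mathtt{x}}
\newcommand{\Ps}{\Pr[\mathrm{succ}]}

\begin{document}

\title{The Collision Relative Entropy Coding Bound\\ without Joint Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beigi and Gohari bounded the success probability of a random code for a finite-dimensional classical-quantum channel, decoded by the pretty good measurement, in terms of the collision relative entropy. Their proof uses data processing and joint convexity. We prove exactly the same bound with neither. After conditioning on the transmitted codeword, it is enough to expand two squares and evaluate one scalar integral. We also give self-contained derivations of their one-shot bounds for hypothesis testing and for data compression with quantum side information, and of second order achievability for channel coding. Only the last of these calls on a result beyond linear algebra and calculus, the classical Berry--Esseen theorem.
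\end{abstract}

\section{Introduction}

Beigi and Gohari~\cite{BG}, extending a classical technique of Yassaee, Aref and Gohari~\cite{YAG}, showed that a random code for a classical-quantum (c-q) channel can be decoded by the pretty good measurement of the output states themselves. Their main theorem~\cite[Theorem 4]{BG} says that if $M$ codewords are drawn independently from $p_X$, and $\rho_{XB}$ is the resulting state of one input and its output, then
\begin{align}\label{eq:main}
\E\,\Ps\geq \frac1M\exp D_2\Big(\rho_{XB}\,\Big\|\,\frac1M\rho_{XB}+\Big(1-\frac1M\Big)\rho_X\otimes\rho_B\Big).
\end{align}
Here $D_2$ is the collision relative entropy. The bound is strong enough to give both the capacity and the optimal second order term.

The proof in~\cite{BG} stores the message, the codeword and the output in a random tripartite state, and expresses the success probability through the collision relative entropy of that state. It discards the message by the data processing inequality and then averages over the whole codebook at once. Both arguments of $D_2$ are random at this point, so the average requires the \emph{joint} convexity of $\exp D_2$. These two quoted properties carry the difficulty of the proof. They have been established through concavity theorems of Lieb--Ando type~\cite{MDSFT,WWY,FL}, through complex interpolation~\cite{Beigi}, and through the operator Jensen inequality on a purification~\cite{Wilde18}.\\

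\noindent\textbf{Our contributions:}
We show that~\eqref{eq:main} needs neither property. Let $A$ be the state that is actually received and let $S$ be the sum of the output states of all codewords. The probability of decoding correctly is $\tr[H^2]$, where $H=A^{1/2}S^{-1/2}A^{1/2}$. Given the transmitted codeword, $A$ is constant, and the only random object, $S$, appears in $H$ just once. Therefore
\begin{align}\label{eq:idea}
\E\tr\big[(A^{1/2}S^{-1/2}A^{1/2})^2\big]
\geq \tr\big[(A^{1/2}\,\E[S^{-1/2}]\,A^{1/2})^2\big]
\geq \tr\big[(A^{1/2}(\E S)^{-1/2}A^{1/2})^2\big].
\end{align}
The first step says that a variance is non-negative. The second is an integral of the arithmetic-harmonic mean inequality, which is itself the expansion of a square. Averaging~\eqref{eq:idea} over the transmitted codeword gives exactly~\eqref{eq:main}.

The complete proof, singular matrices included, consists of Lemma~\ref{lem:avg} and the few lines after Theorem~\ref{thm:main}. It uses no auxiliary register and quotes no theorem on entropies or operator functions. The rest of the paper shows that the applications in~\cite{BG} can be kept at the same level.\\

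\noindent\textbf{Related works:}
The closest work is the short achievability proof of Cheng~\cite{Cheng}. He bounds the error of the same decoder by that of an optimal binary test, using a trace inequality, and then averages conditionally on the transmitted codeword. Wilde~\cite[Lemma 2.1]{Wilde26} recently reproved the trace inequality by Cauchy--Schwarz, which makes that route elementary. However, it gives up the collision relative entropy before averaging, and it ends at a bound weaker than~\eqref{eq:main}; see Remark~\ref{rem:cheng}. The error exponent bounds of~\cite{BT,ChengLiu} are obtained with other decoders.

Our ingredients are known. Conditioning on the transmitted codeword is the order of averaging in~\cite{YAG,Cheng}. The inequality of Lemma~\ref{lem:avg} is convexity in the second argument alone, a special case of joint convexity that has also been studied separately (see, e.g.,~\cite{MO}). Its proof below contains the textbook argument for the operator convexity of $s^{-1/2}$~\cite[Chapter V]{Bhatia}. What we add is the observation that these elementary steps already give~\eqref{eq:main} in full; we are not aware of an earlier derivation along these lines. For the applications we use the Cauchy--Schwarz argument of Barnum and Knill~\cite{BK}, which is also the one in~\cite{Wilde26}, and a test constructed by Li~\cite{Li}. We include proofs of both.

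\subsection{Notation}

Alphabets are finite, Hilbert spaces are finite dimensional, and random variables take finitely many values. The functions $\log$ and $\exp$ have base $2$. A c-q channel $x\mapsto\rho_x$ and a distribution $p_X$ on its input alphabet $\mathcal X$ determine the state
\begin{align}\label{eq:cq}
\rho_{XB}=\sum_{x\in\mathcal X}p_X(x)\ket x\bra x\otimes\rho_x,
\end{align}
with marginals $\rho_X$ and $\rho_B$. Random input symbols are written $\tx$. Negative powers of a positive semidefinite matrix are taken on its support. For hermitian $U$ and $W$, the projection onto the eigenspaces of $U-W$ with positive eigenvalues is $\Pi_{U>W}$, and $\Pi_{U\leq W}=I-\Pi_{U>W}$.

\section{Two inequalities for collision relative entropy}

For positive semidefinite $A,S$ with $\supp(A)\subseteq\supp(S)$, write
\begin{align*}
Q(A\|S)=\exp D_2(A\|S)=\tr\big[(S^{-1/4}AS^{-1/4})^2\big]=\tr\big[AS^{-1/2}AS^{-1/2}\big].
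\end{align*}
By inspection, $Q$ is additive over direct sums, and $Q(aA\|sS)=a^2s^{-1}Q(A\|S)$ for $a,s>0$. The first inequality of this section is the only one that the main theorem needs.

\begin{lemma}\label{lem:avg}
Let $A\geq0$ be a fixed matrix, and let $S$ be a random matrix that always satisfies $S\geq A$. Then
$$\E\,Q(A\|S)\geq Q(A\|\E S).$$
\end{lemma}

\begin{proof}
Put $H=A^{1/2}S^{-1/2}A^{1/2}$ and $K=A^{1/2}(\E S)^{-1/2}A^{1/2}$. We must show that $\E\tr[H^2]\geq\tr[K^2]$.

For $t>0$, let $U_t=S+t^2I$ and $W_t=\E U_t$. Both are positive definite, and expanding a square gives
\begin{align}\label{eq:square}
0\leq\E\big[(U_t^{-1}-W_t^{-1})\,U_t\,(U_t^{-1}-W_t^{-1})\big]=\E[U_t^{-1}]-W_t^{-1}.
\end{align}
Apply the formula $s^{-1/2}=\frac2\pi\int_0^\infty(s+t^2)^{-1}\,\mathrm dt$ to the positive eigenvalues of $S$ and $\E S$. Their kernels contribute nothing below, since $A^{1/2}$ vanishes on them. We get
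\begin{align*}
\E H-K=\frac2\pi\int_0^\infty A^{1/2}\big(\E[U_t^{-1}]-W_t^{-1}\big)A^{1/2}\,\mathrm dt\geq0.
\end{align*}
As $K\geq0$ too, a second square finishes the proof:
\begin{equation*}
\E\tr[H^2]-\tr[K^2]=\E\tr\big[(H-K)^2\big]+2\tr\big[K(\E H-K)\big]\geq0.\qedhere
\end{equation*}
\end{proof}

The second inequality is used to estimate $Q$ in the applications.

\begin{lemma}[cf.~\cite{BK}]\label{lem:test}
Let $A,S\geq0$ with $\supp(A)\subseteq\supp(S)$. For every orthogonal projection $\Pi$,
$$\big(\tr[A\Pi]\big)^2\leq Q(A\|S)\,\tr[S\Pi].$$
\end{lemma}

\begin{proof}
The Hilbert--Schmidt inner product of $S^{-1/4}AS^{-1/4}$ and $S^{1/4}\Pi S^{1/4}$ is $\tr[A\Pi]$. The squared norm of the first matrix is $Q(A\|S)$. That of the second is $\tr[\Pi S^{1/2}\Pi S^{1/2}]$, which is at most $\tr[\Pi S]$ because $S^{1/2}\Pi S^{1/2}\leq S$. Now apply Cauchy--Schwarz.
\end{proof}

By the arithmetic-geometric mean inequality, the lemma implies $2\tr[A\Pi]\leq Q(A\|S)+\tr[S\Pi]$. So for all $\rho,\tau\geq0$ and every orthogonal projection $\Pi$,
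\begin{align}\label{eq:linear}
Q(\rho\|\rho+\tau)\geq\tr[\rho\Pi]-\tr[\tau\Pi].
\end{align}

For a density matrix $\rho$, a matrix $\sigma\geq0$ and $0<\epsilon<1$, the information spectrum relative entropy of Tomamichel and Hayashi~\cite{TH} is
$$D_s^\epsilon(\rho\|\sigma)=\sup\big\{R:\ \tr[\rho\,\Pi_{\rho\leq2^R\sigma}]\leq\epsilon\big\}.$$
The set is non-empty, since the trace is at most $2^R\tr\sigma$. We use the convention $\exp(-\infty)=0$. With $a=\lambda$ and $b=1-\lambda$, the next statement is~\cite[Theorem 3]{BG}, proved there by pinching and data processing.

\begin{corollary}\label{cor:spectrum}
Let $\rho,\sigma,\epsilon$ be as above, and let $a,b\geq0$ be such that $\supp(\rho)\subseteq\supp(a\rho+b\sigma)$. Then
$$Q(\rho\|a\rho+b\sigma)\,\Big(a+b\exp\big(-D_s^\epsilon(\rho\|\sigma)\big)\Big)\geq1-\epsilon.$$
\end{corollary}

\begin{proof}
Take $R$ in the set defining $D_s^\epsilon$ and let $\Pi=\Pi_{\rho>2^R\sigma}$. Then $q=\tr[\rho\Pi]\geq1-\epsilon$ and $\tr[\sigma\Pi]\leq2^{-R}q$. Lemma~\ref{lem:test} gives $q^2\leq Q(\rho\|a\rho+b\sigma)(a+b2^{-R})q$. Divide by $q$ and let $R$ approach the supremum.
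\end{proof}

\section{The one-shot bound for c-q channels}

Fix a channel $x\mapsto\rho_x$ and a distribution $p_X$. A uniformly distributed message $m\in\{1,\dots,M\}$ is sent as the codeword $\tx_m$. The receiver uses the pretty good measurement
\begin{align}\label{eq:pgm}
E_m=S^{-1/2}\rho_{\tx_m}S^{-1/2},\qquad S=\sum_{i=1}^M\rho_{\tx_i},
\end{align}
completed by the projection onto the kernel of $S$, an outcome that never occurs. Thus $\Ps=\frac1M\sum_m\tr[E_m\rho_{\tx_m}]$.

\begin{theorem}[{\cite[Theorem 4]{BG}}]\label{thm:main}
Let $\tx_1,\dots,\tx_M$ have distribution $p_X$ and be independent, or just pairwise independent. Then the decoder~\eqref{eq:pgm} satisfies
\begin{align*}
\E\,\Ps\geq\frac1M\exp D_2\Big(\rho_{XB}\,\Big\|\,\frac1M\rho_{XB}+\Big(1-\frac1M\Big)\rho_X\otimes\rho_B\Big).
\end{align*}
\end{theorem}

\begin{proof}
Fix $m$ and condition on $\tx_m=x$. Then $\tr[E_m\rho_{\tx_m}]=Q(\rho_x\|S)$, where $S\geq\rho_x$ has conditional mean $\rho_x+(M-1)\rho_B$. By Lemma~\ref{lem:avg},
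\begin{align}
\E\tr[E_m\rho_{\tx_m}]&\geq\sum_xp_X(x)\,Q\big(\rho_x\,\|\,\rho_x+(M-1)\rho_B\big)\nonumber\\
&=Q\big(\rho_{XB}\,\|\,\rho_{XB}+(M-1)\rho_X\otimes\rho_B\big).\label{eq:Qform}
\end{align}
The equality holds because both arguments in the last line are block diagonal in $x$. Average over $m$ and take the factor $M$ out of the second argument.
\end{proof}

\begin{remark}\label{rem:cheng}
Let $e=\min_\Pi\{\tr[\rho_{XB}(I-\Pi)]+(M-1)\tr[(\rho_X\otimes\rho_B)\Pi]\}$, the minimum being over orthogonal projections. Inequalities~\eqref{eq:Qform} and~\eqref{eq:linear} give $\E\,\Ps\geq1-e$, which is Cheng's bound~\cite[Theorem 1]{Cheng} in finite dimensions. This step can lose. For the binary erasure channel with erasure probability $1/2$, uniform input and $M=2$, Theorem~\ref{thm:main} gives $7/12$, whereas $1-e=1/4$. The sharper form of Cheng's trace inequality (see~\cite[Lemma 2.1]{Wilde26}) leads to $1-e(1-e/M)=17/32$, which is still smaller than $7/12$.
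\end{remark}

\begin{corollary}[{\cite[Corollary 1]{BG}}]
Let $0<\delta<\epsilon<1$. For every positive integer
$$M\leq1+\frac{\epsilon-\delta}{1-\epsilon}\exp\big(D_s^\delta(\rho_{XB}\|\rho_X\otimes\rho_B)\big)$$
there is a code with $M$ messages for one use of the channel whose average error probability is at most $\epsilon$.
\end{corollary}

\begin{proof}
By~\eqref{eq:Qform} and Corollary~\ref{cor:spectrum}, $\E\,\Ps\geq(1-\delta)\big/\big(1+\frac{\epsilon-\delta}{1-\epsilon}\big)=1-\epsilon$. Some codebook does at least as well as the average.
\end{proof}

\subsection{Second order asymptotics}

Let $M^*(n,\epsilon)$ be the largest number of messages that $n$ uses of the channel can carry with average error probability at most $\epsilon$. Its second order expansion is due to Tomamichel and Tan~\cite{TT}. In~\cite{BG} the achievability half is deduced from~\eqref{eq:main} and the expansion of $D_s^\epsilon$ obtained from~\cite{TH}. To avoid quoting that expansion, we use Li's test.

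Let $\rho,\sigma$ be density matrices with $\supp(\rho)\subseteq\supp(\sigma)$. Fix spectral decompositions $\rho=\sum_ia_i\ket{u_i}\bra{u_i}$ and $\sigma=\sum_jb_j\ket{v_j}\bra{v_j}$, with $0<a_1\leq a_2\leq\cdots$ and all $b_j>0$. Following Nussbaum and Szko{\l}a~\cite{NS}, draw $(i,j)$ with probability $a_i|\langle u_i|v_j\rangle|^2$, and put $Z=\log(a_i/b_j)$. Expanding in the two bases shows that the mean and the variance of $Z$ are
$$D(\rho\|\sigma)=\tr[\rho(\log\rho-\log\sigma)],\qquad V(\rho\|\sigma)=\tr\big[\rho(\log\rho-\log\sigma-D(\rho\|\sigma))^2\big].$$

\begin{lemma}[\cite{Li}]\label{lem:li}
For such $\rho,\sigma$ and every real $R$, there is an orthogonal projection $\Pi$ with $\tr[\rho\Pi]\geq\Pr[Z\geq R]$ and $\tr[\sigma\Pi]\leq2^{-R}$.
\end{lemma}

\begin{proof}
Let $P_i$ project onto the span of those $v_j$ with $b_j\leq2^{-R}a_i$, and let $\Pi$ project onto the span of all the vectors $P_iu_i$. Since $\Pi u_i$ is the point of this span closest to $u_i$, we have $\|u_i-\Pi u_i\|\leq\|u_i-P_iu_i\|$, that is, $\|\Pi u_i\|\geq\|P_iu_i\|$. Hence $\tr[\rho\Pi]\geq\sum_ia_i\|P_iu_i\|^2=\Pr[Z\geq R]$.

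Gram--Schmidt applied to $P_1u_1,P_2u_2,\dots$ gives $\Pi=\sum_i\ket{w_i}\bra{w_i}$, where each $w_i$ is a unit vector or zero. As $P_1\leq P_2\leq\cdots$, the vector $w_i$ lies in the range of $P_i$. So $\bra{w_i}\sigma\ket{w_i}\leq2^{-R}a_i$, and summing over $i$ gives $\tr[\sigma\Pi]\leq2^{-R}$.
\end{proof}

Let $\Phi$ be the standard normal distribution function. The Berry--Esseen theorem~\cite[Section XVI.5]{Feller} states that for i.i.d.\ real variables $Z_1,Z_2,\dots$ with mean $D$, variance $V>0$ and finite third absolute moment, there is a constant $\kappa$ such that
$$\big|\Pr[Z_1+\dots+Z_n\leq nD+u\sqrt{nV}\,]-\Phi(u)\big|\leq\kappa/\sqrt n\qquad\text{for all $n$ and $u$}.$$

\begin{theorem}\label{thm:second}
Fix a c-q channel, a distribution $p_X$ and $0<\epsilon<1$. Let $D=D(\rho_{XB}\|\rho_X\otimes\rho_B)$ be the mutual information and let $V=V(\rho_{XB}\|\rho_X\otimes\rho_B)$. Then, as $n\to\infty$,
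$$\log M^*(n,\epsilon)\geq nD+\sqrt{nV}\,\Phi^{-1}(\epsilon)-\tfrac12\log n-O(1).$$
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:li} to $\rho_{XB}^{\otimes n}$ and $(\rho_X\otimes\rho_B)^{\otimes n}$ with product eigenvectors. The support condition holds because $p_X(x)\rho_x\leq\rho_B$. The variable $Z$ is a sum of $n$ i.i.d.\ bounded variables with mean $D$ and variance $V$. Take $M=\lceil2^R/\sqrt n\,\rceil$. By~\eqref{eq:Qform} for $n$ uses of the channel and~\eqref{eq:linear},
$$1-\E\,\Ps\leq\Pr[Z<R]+(M-1)2^{-R}\leq\Pr[Z<R]+1/\sqrt n.$$
Let $n$ be large. If $V>0$, choose $R=nD+\sqrt{nV}\,\Phi^{-1}\big(\epsilon-(\kappa+1)/\sqrt n\big)$. If $V=0$, choose $R=nD$, so that $\Pr[Z<R]=0$. In both cases the expected error is at most $\epsilon$, and so $\log M^*(n,\epsilon)\geq R-\frac12\log n$. Since $\Phi^{-1}$ is smooth near $\epsilon$, we have $R=nD+\sqrt{nV}\,\Phi^{-1}(\epsilon)-O(1)$.
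\end{proof}

Among the capacity achieving distributions, choose one that minimizes $V$ if $\epsilon<1/2$ and one that maximizes $V$ otherwise. This gives~\cite[Theorem 5]{BG}.

\section{Hypothesis testing}

A measurement $\{F,I-F\}$ that tests a state $\rho$ against a state $\sigma$ has type I error $1-\tr[\rho F]$ and type II error $\tr[\sigma F]$. Nothing is averaged here, so Lemma~\ref{lem:avg} is not needed.

\begin{theorem}[{\cite[Theorem 6]{BG}}]
Let $0<\delta<\epsilon<1$, and let $M$ be a real number with $0<M\leq\delta\exp\big(D_s^{\epsilon-\delta}(\rho\|\sigma)\big)$. Put $S=\rho+M\sigma$. The test $F=S^{-1/2}\rho S^{-1/2}$ has type I error at most $\epsilon$ and type II error at most $1/M$.
\end{theorem}

\begin{proof}
Corollary~\ref{cor:spectrum} gives $\tr[\rho F]=Q(\rho\|S)\geq(1-\epsilon+\delta)/(1+\delta)\geq1-\epsilon$. Also $M\tr[\sigma F]\leq\tr[SF]=1$.
\end{proof}

\section{Compression with quantum side information}

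Alice holds $X$ and Bob holds $B$, in the state~\eqref{eq:cq}. Alice sends $g(x)$ for a function $g:\mathcal X\to\{1,\dots,M\}$. Bob guesses $x$ with the pretty good measurement of the matrices $A_{x'}=p_X(x')\rho_{x'}$ for which $g(x')$ equals the value he received.

\begin{theorem}[{\cite[Theorem 8]{BG}}]
For every positive integer $M$ there is a function $g$ such that, for all $0<\epsilon<1$,
\begin{align*}
\Ps\geq\exp D_2\Big(\rho_{XB}\,\Big\|\,\Big(1-\frac1M\Big)\rho_{XB}+\frac1MI_X\otimes\rho_B\Big)
\geq\frac{1-\epsilon}{1+M^{-1}\exp\big(-D_s^\epsilon(\rho_{XB}\|I_X\otimes\rho_B)\big)}.
\end{align*}
\end{theorem}

\begin{proof}
We have $\Ps=\sum_xQ(A_x\|S_x)$, where $S_x=\sum_{x':\,g(x')=g(x)}A_{x'}\geq A_x$. For a uniformly random $g$, the mean of $S_x$ is $A_x+\frac1M(\rho_B-A_x)$. Applying Lemma~\ref{lem:avg} to each term and summing over $x$ gives the first inequality on average, and hence for some $g$. The second follows from Corollary~\ref{cor:spectrum} with $a=1-1/M\leq1$ and $b=1/M$.
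\end{proof}

\section{Conclusion}

Joint convexity enters the original proof of~\eqref{eq:main} because the transmitted codeword is averaged together with its competitors. When it is held fixed, the success probability is the squared norm of a matrix that is linear in $S^{-1/2}$, and two squares and an integral give the bound with no loss. The same lemma handles random binning, and one use of Cauchy--Schwarz replaces the remaining appeal to data processing.

\end{document}
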